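# Tracking Changes of the Optimal Advantage Function in Nonstationary Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning (RL) when the environment may differ from one episode to the next. Known bounds on dynamic regret count changes in the rewards and transitions, and can be linear when these change in every episode. We show that it suffices to count changes in the optimal advantage function. Suppose this function lies in a known $d$-dimensional linear space, as it always does in tabular problems, and is constant on each of $L$ intervals. Over $K$ episodes with horizon $H$ and returns in $[0,1]$, our algorithm has dynamic regret $\widetilde O(Hd\sqrt{LK})$, however the transitions, rewards and values vary. It does not know $L$, and the dependence on $d$, $L$ and $K$ is optimal up to logarithms. The same algorithm attains the optimal rate $\Delta^{1/3}K^{2/3}$ in the total variation $\Delta$ of the advantage function. The proof combines a learner that is unaffected by changing dynamics with a change point detection procedure that requires no optimism from the learner it monitors. The latter also yields a polynomial-time algorithm whose regret counts only changes of the optimal Q-function.

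## 1 Introduction

An agent in a nonstationary environment is usually judged by its dynamic regret, which compares its return in each episode with the best return available in that episode. Bounds on this quantity have been obtained by restarting, windowing or discounting old data (see e.g., Jaksch et al., 2010; Cheung et al., 2020; Mao et al., 2021; Wang et al., 2026), and by detecting changes (Wei and Luo, 2021; Gerogiannis et al., 2026). In particular, Wei and Luo (2021) attain the rates $\sqrt{LK}$ and $\Delta^{1/3}K^{2/3}$ without knowing the number of changes $L$ or their total size $\Delta$. In all these works, what is counted is change in the *model*, that is, in the rewards and transitions.

Much of that change may be irrelevant to decisions. In mobile health, for example, a user's activity moves with the weather and the workload, while the cost of sending the wrong prompt may stay the same for months. For one-step problems, this distinction is well understood. Semiparametric bandit algorithms tolerate an arbitrary baseline reward when the treatment effect is fixed (Greenewald et al., 2017; Krishnamurthy et al., 2018). In multi-armed bandits, Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) improved on Auer et al. (2019) by counting only changes of the best arm, whose number need not be known.

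To our knowledge, the corresponding question for RL has remained open. Its literal version has a negative answer: when transitions change, a fixed optimal policy can take $2^{\Omega(H)}$ episodes to find (Tian et al., 2021). Methods designed for changing transitions avoid this cost in one of two ways. Some pay for the total amount of change (Jin et al., 2023). Others compete with a worst-case value, which can be far below the optimal value of each episode (Tian et al., 2021; Appel and Kosoy, 2025; Liu et al., 2026).

In this paper, we show that one need only count changes in the optimal advantage function, which records how much is lost by each action. Our methodological contributions are the following.

1. We give a learner with $\sqrt K$ dynamic regret whenever the optimal advantage function is fixed. It estimates no transition and no value function. Its assumption contains the linear $Q^*/V^*$ model, for which earlier guarantees require a stationary environment (Du et al., 2021; Liu et al., 2025).
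2. We give a change point detection procedure that converts any such learner into one that adapts to an unknown number of changes. The reduction of Wei and Luo (2021) needs optimistic estimates of the optimal value. Both it and its extension by Wang (2022) charge for every change in the value of a decision. Ours has neither requirement.

Our technical contributions are the following.

1. We prove the regret bound $\widetilde O(Hd\sqrt{LK})$ and its analogue for gradual drift (Theorem 4.3). Lower bounds show that the first is optimal in $(d,L,K)$ and the second in $(\Delta,K)$ (Theorem 4.4).
2. For tabular problems, we obtain a polynomial-time algorithm whose regret depends only on changes in the optimal Q-function (Theorem 4.5).
3. For contextual bandits with a finite policy class, we obtain a bound that counts changes of the best policy (Corollary 4.6). The bound of Chen et al. (2019) counts every change of distribution.

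Section 2 formulates the problem, Section 3 describes the algorithms, and Section 4 states their guarantees. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Problem Formulation

### 2.1 Data

There are $K\ge2$ episodes of $H$ steps. The state space $\mathcal S$ is a disjoint union of finite layers $\mathcal S_1,\dots,\mathcal S_H$, followed by a terminal state of value zero. The action space $\mathcal A$ is finite. Write $S=|\mathcal S|$, $A=|\mathcal A|$ and $[K]=\{1,\dots,K\}$.

Episode $k$ has its own Markov decision process (MDP) $M_k$, with its own initial distribution, transitions and reward distributions. The episode proceeds as follows.

1. **Policy selection.** The agent chooses a policy $\pi_k$ using past data and its own randomness.
2. **Execution.** Running $\pi_k$ in $M_k$ produces a trajectory $\tau_k=(s_1,a_1,\dots,s_H,a_H)$ and rewards with sum $R_k$.
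3. **Feedback.** The agent observes $\tau_k$ and $R_k$. Only Theorem 4.5 uses the individual rewards.

### 2.2 Regret and the Gap Function

Let $v_k(\pi)$ be the expected return of $\pi$ in $M_k$. Put $v_k^*=\sup_\pi v_k(\pi)$ and $\rho_k(\pi)=v_k^*-v_k(\pi)\ge0$. The dynamic regret is
$$
\mathrm{Reg}=\mathbb E\sum_{k=1}^K\rho_k(\pi_k).
$$

Let $V_k^*$ and $Q_k^*$ be the optimal value functions of $M_k$. We work with the negative of the optimal advantage function, called the *gap function*:
$$
g_k(s,a)=V_k^*(s)-Q_k^*(s,a).
$$
For any $f:\mathcal S\times\mathcal A\to\mathbb R$, define
$$
f(\tau)=\sum_{h=1}^Hf(s_h,a_h),\qquad \|f\|=\sum_{h=1}^H\max_{s\in\mathcal S_h,\,a\in\mathcal A}|f(s,a)|,
$$
so that $|f(\tau)|\le\|f\|$. Summing the Bellman optimality equation along a trajectory gives
$$
\mathbb E_k^{\pi}\{R+g_k(\tau)\}=v_k^*\qquad\text{for every policy }\pi. \tag{2.1}
$$
This is the performance difference identity (Kakade and Langford, 2002). It also underlies A-learning (Murphy, 2003; Robins, 2004).

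### 2.3 Notions of Stationarity

On an interval of episodes, we distinguish four conditions.

- **S1 (Model).** $M_k$ is constant.
- **S2 (Optimal Q-function).** $Q_k^*$ is constant.
- **S3 (Gap function).** $g_k$ is constant.
- **S4 (Optimal policy).** Some policy is optimal at every state of every $M_k$.

**Proposition 2.1 (Relations between the conditions).**

1. *S1 implies S2, which implies S3, which implies S4.*
2. *Let $g$ take values in $[0,1/(4H)]$, with $\min_ag(s,a)=0$ for all $s$. For any sequence of transition kernels, there are rewards with returns in $[0,1]$ such that $g_k=g$ for all $k$.*
3. *With two actions and two states per layer, every algorithm has $\mathrm{Reg}\ge\frac12\min(K,2^{H-1})$ on some sequence that satisfies S4 and has returns in $[0,1]$.*

**Remark 1.** The implications among S1, S2 and S4 are given for discounted problems by Li et al. (2022). Part 3 is the combination lock argument of Tian et al. (2021). Thus S3 leaves the transitions unrestricted, while weakening it to S4 makes learning exponentially hard.

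We measure departures from S3 by
$$
L=1+\sum_{k<K}\mathbb I(g_{k+1}\ne g_k),\qquad \Delta=\sum_{k<K}\|g_{k+1}-g_k\|.
$$
Neither quantity is known to the agent.

## 3 Proposed Learner and Change Point Detection

### 3.1 Learning under a Stationary Gap Function

Let $\mathcal F$ be a known $d$-dimensional linear space of functions on $\mathcal S\times\mathcal A$, and let $B\ge1$. The candidate gap functions are
$$
\mathcal G=\{g\in\mathcal F:\ \|g\|\le B,\ \min_ag(s,a)=0\text{ for all }s\}.
$$
For $g\in\mathcal G$, let $\pi_g$ be a policy that selects a zero of $g(s,\cdot)$ at each state. Every trajectory of $\pi_g$ satisfies $g(\tau)=0$, whatever the dynamics.

The learner has a budget of $m$ episodes. Let $\mathcal G_m$ be a maximal $(B/m)$-separated subset of $\mathcal G$. It is a $(B/m)$-net, and a volume comparison gives $|\mathcal G_m|\le(3m)^d$.

Let $z(g)\in\mathbb R^{d+1}$ consist of a leading one followed by the coordinates of $g$ in a basis of $\mathcal F$. For a distribution $w$ on $\mathcal G_m$, put $\Lambda(w)=\sum_gw(g)z(g)z(g)^\top$. Inverses are taken on the span of $\{z(g):g\in\mathcal G_m\}$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\nu$ such that $\Lambda(\nu)$ is invertible on this span and
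$$
z(g)^\top\Lambda(\nu)^{-1}z(g)\le d+1\qquad\text{for all }g\in\mathcal G_m. \tag{3.1}
$$

> **Algorithm 1. Exponential weights over gap functions, with budget $m$.**
>
> Set $\lambda^2=\min\{\log(3m)/m,\ 1/(2d+2)\}$ and $\alpha=(d+1)\lambda^2$. Let $u$ be uniform on $\mathcal G_m$. In each episode:
>
> **Step 1.** Set $w=(1-\alpha)u+\alpha\nu$ and $\kappa(g,g')=z(g)^\top\Lambda(w)^{-1}z(g')$.
>
> **Step 2.** Draw $\tilde g\sim w$, run $\pi_{\tilde g}$, and observe $(\tau,R)$.
>
> **Step 3.** For each $g\in\mathcal G_m$, compute
> $$\widehat v(g)=\kappa(g,\tilde g)\{R+g(\tau)\},\qquad y(g)=\frac{\lambda\widehat v(g)}{2B},\qquad \ell(g)=\lambda^2\kappa(g,g).$$
>
> **Step 4.** Replace $u$ by the distribution proportional to $w(g)\{1+y(g)+y(g)^2/2\}e^{\ell(g)}$.

The score $\widehat v$ has two properties. First, at the true gap function it is unbiased for the current optimal value $v_k^*$, by (2.1). Second, its average under $w$ equals the realized return. This holds because $\kappa$ reproduces affine functions and $\tilde g(\tau)=0$. Dynamic regret in the MDPs therefore becomes static regret in an experts problem with gains $\widehat v$.

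**Remark 2.** The kernel and the design $\nu$ come from adversarial linear bandits (Dani et al., 2007; Bubeck et al., 2012), where they act on known action features. Here they act on hypotheses, and $\widehat v(g)$ need not estimate the value of $\pi_g$ when $g$ is wrong. The quadratic factor in Step 4 is due to Catoni (2012). The bonus $\ell$ follows Auer et al. (2002) and Bartlett et al. (2008). Mixing into the weights themselves follows Herbster and Warmuth (1998).

### 3.2 Change Point Detection

Let $\mathsf{Base}_m$ be any learner with budget $m$, such as Algorithm 1. A copy of the learner always holds a current policy, which it revises only when it receives an observation.

The procedure divides time into blocks. Each block has a long-running copy, the *incumbent*, which is occasionally compared with fresh copies, the *auditors*. The comparison randomizes between them within the same window of time, so that changes in $v_k^*$ cancel in expectation.

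> **Algorithm 2. Change point detection by randomized audits.**
>
> **Input:** $K$, the learners $\mathsf{Base}_m$, and $c\ge1$. Set $q=\lfloor\log_2K\rfloor$ and $b=8c+4\sqrt{\log(4K)}$.
>
> Run blocks $i=1,2,\dots$ until the episodes are exhausted. Block $i$ starts at the first unused episode $t$, and has $n_i=\lceil2K/i\rceil$ and range $T=\{t,\dots,t+n_i-1\}\cap[K]$.
>
> **Step 1.** Start a copy of $\mathsf{Base}_{n_i}$ as the incumbent. A *window of level $j$* is a set $\{t+l2^j,\dots,t+(l+1)2^j-1\}\subseteq T$ with $l\ge0$ an integer. Each window $W$ of level $j\in\{1,\dots,q\}$ is audited independently with probability
> $$p_W=q^{-1}\sqrt{|W|/n_i}.$$
> An audited window receives a fresh copy of $\mathsf{Base}_{|W|}$. This auditor is active during $W$ until it is dismissed or the block ends.
>
> **Step 2.** In episode $k$, draw a label $Z_k$ uniformly from $\{0,\dots,q\}$. If $Z_k=j\ge1$ and an auditor of level $j$ is active, run its policy and give it the observation. Otherwise run the incumbent's policy. The incumbent receives the observation only if $Z_k=0$.
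>
> **Step 3.** For each active auditor, with window $W$ of level $j$, compute
> $$C_W(k)=\sum_{k'\in W,\ k'\le k}R_{k'}\{\mathbb I(Z_{k'}=j)-\mathbb I(Z_{k'}=0)\}.$$
> Dismiss the auditor if $C_W(k)\le-2b\sqrt{|W|}$. Raise an alarm if $C_W(k)\ge2b\sqrt{|W|}$.
>
> **Step 4.** End the block at the first alarm or at the end of $T$. Until then, repeat Steps 2 and 3.

**Remark 3.** Random exploration phases at several scales are due to Auer et al. (2019) and Chen et al. (2019), and are also used by Wei and Luo (2021) and Suk and Kpotufe (2022). Their tests are designed so that, without a change, no comparison is likely to reject. That property is unavailable here. Even under S3, new transitions may expose states at which the incumbent is poor, and an auditor may truly beat it. However, regret is nonnegative in every episode, so a bound on the incumbent's total regret limits the number of such windows. The probabilities $p_W$ are small enough that the audits usually miss all of them.

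## 4 Regret of the Procedure

We use the following assumptions.

- **A1 (Rewards).** Rewards are nonnegative, and their sum from any state onward is at most one under any actions.
- **A2 (Environment).** The sequence $M_1,\dots,M_K$ is arbitrary but fixed before the interaction.
- **A3 (Gap model).** $g_k\in\mathcal G$ for every $k$.

**Remark 4.** Under A1, one can always take $B=H$. Assumption A3 then holds for every tabular problem with $d=SA$. If the gaps are constant on the cells of a known partition of $\mathcal S\times\mathcal A$, it holds with $d$ equal to the number of cells. If $Q_k^*$ and $V_k^*$ are each linear in $d'$ known features, it holds with $d\le2d'$.

### 4.1 Guarantees for the Two Components

**Theorem 4.1 (Nearly stationary gaps).** *Assume A1–A3. Let $J\subseteq[K]$ have at most $m$ elements, and suppose that $|J|\max_{k\in J}\|g_k-g\|^2\le B^2d$ for some $g\in\mathcal G$. Algorithm 1, run on the episodes in $J$ in increasing order, has expected dynamic regret at most $33Bd\sqrt{m\log(3m)}$.*

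The guarantee for Algorithm 2 does not use the structure of an MDP. It holds for any set of decisions, provided that decision $\pi$ in episode $k$ yields an observation and a reward in $[0,1]$ whose conditional law given the past depends only on $(k,\pi)$. As before, $v_k^*$ is the supremum of the mean reward over the decisions.

Call an interval $I\subseteq[K]$ *$c$-quiet* if the following holds. For every $m\le2K$ and every $J\subseteq I$ with $\max J-\min J<m$, the expected dynamic regret of $\mathsf{Base}_m$ run on $J$ is at most $c\sqrt m$. Let $L_c$ be the smallest number of $c$-quiet intervals that partition $[K]$. Singletons are quiet because $c\ge1$.

**Theorem 4.2 (Change point detection).** *Algorithm 2 satisfies*
$$
\mathrm{Reg}\le300\,(\log_2K)^2\,\{8c+4\sqrt{\log(4K)}\}\sqrt{L_cK}.
$$

### 4.2 Main Result and Optimality

**Theorem 4.3 (Dynamic regret).** *Assume A1–A3. Run Algorithm 2 with Algorithm 1 as its base learner and $c=33Bd\sqrt{\log(6K)}$. For an absolute constant $C$,*
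$$
\mathrm{Reg}\le C\log^{5/2}(2K)\,\min\Big\{Bd\sqrt{LK},\ \ Bd\sqrt K+B^{2/3}d^{5/6}\Delta^{1/3}K^{2/3}\Big\}.
$$

The bound requires no minimum spacing or size of the changes, and no coverage or margin condition. For the sequences in part 2 of Proposition 2.1, it grows as $\sqrt K$ up to logarithms, although the total variation of the transitions can be of order $K$.

**Theorem 4.4 (Lower bound).** *For any $d\ge2$ and $H\ge1$, there are spaces $\mathcal S$, $\mathcal A$ and $\mathcal F$ for which the following holds with $B=1$. For every algorithm, among sequences satisfying A1–A3:*

1. *if $L_0$ is an integer with $1\le L_0\le K/d^2$, some sequence with $L\le L_0$ gives $\mathrm{Reg}\ge d\sqrt{L_0K}/46$;*
2. *if $d/\sqrt K\le\Delta_0\le K/d^2$, some sequence with $\Delta\le\Delta_0$ gives $\mathrm{Reg}\ge d^{2/3}\Delta_0^{1/3}K^{2/3}/66$.*

Theorem 4.4 uses the standard linear bandit construction (Dani et al., 2007; Cheung et al., 2019). Together, the two theorems show that the minimax regret is $\widetilde\Theta(d\sqrt{LK})$ when $B$ is bounded and $L\le K/d^2$. In particular, this holds at every fixed horizon.

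### 4.3 Further Consequences

Replacing Algorithm 1 by optimistic Q-learning (Jin et al., 2018) gives an efficient method that tracks S2. Define
$$
L_Q=1+\sum_{k<K}\mathbb I(Q_{k+1}^*\ne Q_k^*),\qquad \Delta_Q=\sum_{k<K}\|Q_{k+1}^*-Q_k^*\|_\infty.
$$

**Theorem 4.5 (Polynomial time).** *Assume A1 and A2, and that individual rewards are observed. There is an algorithm that runs in time polynomial in $(S,A,H,K)$, knows neither $L_Q$ nor $\Delta_Q$, and satisfies*
$$
\mathrm{Reg}\le CH\log^{5/2}(2SAK)\,\min\Big\{\sqrt{SAL_QK},\ \ \sqrt{SAK}+(SA\Delta_Q)^{1/3}K^{2/3}\Big\}.
$$

Next, consider a contextual bandit with $A\ge2$ actions and a finite class $\Pi$ of at least two policies. The context and the reward vector in $[0,1]^A$ are drawn independently across rounds, from distributions that are arbitrary but fixed in advance. Regret is measured against the best policy in $\Pi$ for each round.

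**Corollary 4.6 (Changes of the best policy).** *Suppose $[K]$ can be divided into $L_\Pi$ intervals, on each of which one policy in $\Pi$ is best throughout. Without knowing $L_\Pi$, one can achieve $\mathrm{Reg}\le C\log^{5/2}(2K)\sqrt{AL_\Pi K\log|\Pi|}$.*

## 5 Discussion

Our results show that changes in transitions, rewards and values need be paid for only through their effect on the gap function. Two quantitative differences remain between the upper and lower bounds: the dependence on $B\le H$, and a factor $d^{1/6}$ under gradual drift. The lower bound concerns the worst linear space of dimension $d$, and we do not claim that $d=SA$ gives the best tabular rate.

Algorithm 1 takes time exponential in $d$. A polynomial-time algorithm under A3 alone is unlikely, since the stationary linear $Q^*/V^*$ problem has none unless NP = RP (Kane et al., 2022).

Finally, Theorem 4.2 relies on A2, because an environment that reacts to audits could hide from them. Against adaptive opponents, optimal adaptation to an unknown number of switches is already impossible in adversarial bandits (Marinov and Zimmert, 2021).

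## Appendix A: Proofs

### A.1 Proof of Proposition 2.1

The model determines $Q_k^*$, which determines $g_k$. The zeros of $g_k$ are the optimal actions. This proves part 1.

For part 2, choose any $f_k:\mathcal S\to[0,1/(4H)]$. Put $V_k(s)=(H-h+1)/(2H)+f_k(s)$ on $\mathcal S_h$, and $V_k=0$ at the terminal state. Given the kernel $P_k$, use the deterministic reward
$$
r_k(s,a)=V_k(s)-g(s,a)-\sum_{s'}P_k(s'\mid s,a)V_k(s')\in[0,3/(4H)].
$$
Backward induction gives $Q_k^*=V_k-g$ and $V_k^*=V_k$.

For part 3, draw a sequence $a^*\in\{0,1\}^H$ uniformly. In each episode and each layer, independently mark one of the two states as good, uniformly at random. An episode starts in the good state. It moves to the next good state if it is in a good state and plays $a_h^*$, and to the other state otherwise. The return is one if the actions equal $a^*$, and zero otherwise. Playing $a_h^*$ throughout layer $h$ is always optimal, so S4 holds.

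Each observed state is uniform, independently of the past and of $a^*$. Until its first success, the agent therefore behaves as it would with uniform states and zero rewards. A success in the first $m$ episodes thus has probability at most $m2^{-H}$. Taking $m=\min(K,2^{H-1})$ gives average regret at least $m/2$, and some fixed sequence attains the average. ∎

### A.2 Proof of Theorem 4.1

If $\log(3m)/m>1/(2d+2)$, then $m<4d\log(3m)$ and the trivial regret bound $m$ suffices. We may therefore assume $\lambda^2=\log(3m)/m$.

Choose $g^\circ\in\mathcal G_m$ within $B/m$ of the function $g$ in the statement, and put $\varepsilon_k=\|g^\circ-g_k\|$. Then
$$
\sum_{k\in J}\varepsilon_k^2\le2B^2d+2B^2/m\le4B^2d. \tag{A.1}
$$
Fix $k\in J$, and let $\mathbb E_k$ denote expectation given the history before $\tilde g$ is drawn. Write $\psi(y)=1+y+y^2/2>0$.

**Step 1: The kernel.** By the definition of $\Lambda(w)$, for every affine function $F$ on $\mathcal F$ and every $g'\in\mathcal G_m$,
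$$
\sum_gw(g)\kappa(g,g')F(g)=F(g'),\qquad \sum_gw(g)\kappa(g,g')^2=\kappa(g',g'),\qquad \sum_gw(g)\kappa(g,g)\le d+1. \tag{A.2}
$$
The kernel is symmetric. Since $\Lambda(w)\succeq\alpha\Lambda(\nu)$, (3.1) gives $\ell(g)\le1$. Since $0\le R+g(\tau)\le2B$, we obtain
$$
\mathbb E_ky(g)^2\le\ell(g)\le1,\qquad \sum_gw(g)\ell(g)\le\alpha. \tag{A.3}
$$

**Step 2: The normalizing constant.** Apply (A.2) with $F(g)=R+g(\tau)$ and $g'=\tilde g$. Because $\tilde g(\tau)=0$,
$$
\sum_gw(g)y(g)=\frac{\lambda R}{2B}.
$$
Let $\Phi=\sum_gw(g)\psi(y(g))e^{\ell(g)}$. By (A.3), $\mathbb E_k\psi(y(g))\le5/2$ and $e^{\ell(g)}-1\le2\ell(g)$. Hence
$$
\mathbb E_k\log\Phi\le\mathbb E_k\Phi-1\le\frac{\lambda\,\mathbb E_kR}{2B}+\frac\alpha2+5\alpha. \tag{A.4}
$$

**Step 3: The weight of $g^\circ$.** By (2.1), the conditional mean of $R+g^\circ(\tau)$ given $\tilde g=g'$ equals $v_k^*+e(g')$, where $|e(g')|\le\varepsilon_k$. By (A.2), $\sum_{g'}w(g')\kappa(g^\circ,g')=1$. The Cauchy–Schwarz inequality and (A.2) then give
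$$
\mathbb E_ky(g^\circ)\ge\frac{\lambda v_k^*}{2B}-\frac{\varepsilon_k}{2B}\sqrt{\ell(g^\circ)}\ge\frac{\lambda v_k^*}{2B}-\frac{\ell(g^\circ)}2-\frac{\varepsilon_k^2}{8B^2}.
$$
For all real $y$, we have $\psi(y)\psi(-y)=1+y^4/4\ge1$. Thus $\log\psi(y)\ge-\log\psi(-y)\ge y-y^2/2$. Together with (A.3), this yields
$$
\mathbb E_k\log\psi(y(g^\circ))+\ell(g^\circ)\ge\frac{\lambda v_k^*}{2B}-\frac{\varepsilon_k^2}{8B^2}. \tag{A.5}
$$

**Step 4: Summation.** Let $u'$ be the updated distribution. Since $\alpha\le1/2$, we have $\log w(g^\circ)\ge\log u(g^\circ)-2\alpha$. Combining this with (A.4) and (A.5),
$$
\mathbb E_k\log\frac{u'(g^\circ)}{u(g^\circ)}\ge\frac{\lambda}{2B}(v_k^*-\mathbb E_kR)-\frac{15\alpha}2-\frac{\varepsilon_k^2}{8B^2}.
$$
Summed over $J$, the logarithms on the left total at most $\log|\mathcal G_m|\le d\log(3m)$. Also $m\alpha\le2d\log(3m)$. By (A.1), the expected regret is at most
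$$
\frac{2B}\lambda\Big\{16d\log(3m)+\frac d2\Big\}\le33Bd\sqrt{m\log(3m)}.\qquad∎
$$

### A.3 Proof of Theorem 4.2

Fix a partition $\mathcal I$ of $[K]$ into $L_c$ quiet intervals. Steps 1–4 concern a single block. They decompose the test statistic, bound the probability of a false alarm, bound the incumbent's regret before an alarm, and bound the cost of audits. Step 5 sums over blocks.

Condition on the history before the block. Write $t$ for its first episode, $n=n_i$, $T$ for its range, and $\sigma$ for its random last episode.

**Step 1: A coupling.** Draw labels for all of $T$. Run the incumbent on all episodes of $T$ with label zero. For every window $W$ of level $j\ge1$, audited or not, run a copy of $\mathsf{Base}_{|W|}$ on all episodes of $W$ with label $j$. These runs are never interrupted, and are independent given the labels. Draw the audit indicators independently of the labels and runs.

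The law of an observation depends only on its episode and decision. The actual block can therefore be generated by following these runs until dismissal or termination. Observations given to no learner affect nothing. We extend $C_W(k)$ to all windows and all $k\in W$ using the uninterrupted runs.

Let $\pi_k^0$ and $\pi_k^W$ be the current policies in these runs, and set
$$
x_k=\mathbb I(Z_k=0)\rho_k(\pi_k^0),\qquad x_k^W=\mathbb I(Z_k=j)\rho_k(\pi_k^W).
$$
Both are nonnegative. Write $x(D)$ and $x^W(D)$ for their sums over a set $D$. Define $U_W$ by
$$
C_W(k)=\sum_{k'\in W,\ k'\le k}(x_{k'}-x_{k'}^W)+U_W(k). \tag{A.6}
$$
The increment of $U_W$ in episode $k$ is $R_k+\rho_k(\pi_k^W)$ if $Z_k=j$, is $-R_k-\rho_k(\pi_k^0)$ if $Z_k=0$, and is zero otherwise. The first two cases are equally likely and have conditional means $v_k^*$ and $-v_k^*$. Thus $U_W$ is a martingale with increments bounded by two. Here the filtration contains the audit indicators, all past labels and observations, and all current policies.

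There are at most $K$ windows of positive level. By the maximal Azuma–Hoeffding inequality, the event
$$
\mathcal E=\Big\{\max_{k\in W}|U_W(k)|\le b\sqrt{|W|}\text{ for all such }W\Big\}
$$
has $\mathbb P(\mathcal E^c)\le2Ke^{-b^2/8}\le1/(8K)$.

**Step 2: False alarms.** Let $P$ be the intersection of $T$ with the member of $\mathcal I$ containing $t$. Call an alarm in $P$ false. Conditioning on the labels and using quietness gives $\mathbb Ex(P)\le c\sqrt n$.

On $\mathcal E$, by (A.6), a false alarm from $W$ requires that $W$ be audited and that $x(W\cap P)\ge b\sqrt{|W|}$. These two events are independent. Windows of one level are disjoint, so Markov's inequality gives
$$
\mathbb P(\text{false alarm})\le\frac1{8K}+\sum_Wp_W\frac{\mathbb Ex(W\cap P)}{b\sqrt{|W|}}\le\frac1{8K}+\frac{\mathbb Ex(P)}{b\sqrt n}\le\frac14. \tag{A.7}
$$

**Step 3: Regret before detection.** Call a window *bad* if it lies in a member of $\mathcal I$ and $x(W)>4b\sqrt{|W|}$. Singletons, which we regard as windows of level zero, are never bad. Call a bad window *successful* if it is audited and $x^W(W)<b\sqrt{|W|}$.

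On $\mathcal E$, (A.6) shows that the statistic of a successful window stays above $-2b\sqrt{|W|}$ and finishes above $2b\sqrt{|W|}$. The block therefore ends no later than that window does.

Condition on the labels and the incumbent's run, which determine the bad windows. List these as $W_1,W_2,\dots$ in order of their right endpoints. Their successes are conditionally independent. By quietness and Markov's inequality, $W_l$ succeeds with probability at least $(1-c/b)p_{W_l}\ge p_{W_l}/2$. Let $l^*$ be the first successful index, with $l^*=\infty$ if there is none. Then
$$
1\ge\sum_l\mathbb P(l^*=l)\ge\frac12\,\mathbb E\sum_{l\le l^*}p_{W_l}.
$$
On $\mathcal E$, every bad window inside $[t,\sigma-1]$ has index below $l^*$. Hence
$$
\mathbb E\Big[\mathbb I(\mathcal E)\sum_{\text{bad }W\subseteq[t,\sigma-1]}\sqrt{|W|}\Big]\le2q\sqrt n. \tag{A.8}
$$

Next, every window $W$ inside a member of $\mathcal I$ satisfies
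$$
x(W)\le4b\sqrt{|W|}+2b\sum_{\text{bad }W'\subseteq W}\sqrt{|W'|}. \tag{A.9}
$$
This is immediate if $W$ is not bad. If $W$ is bad, apply (A.9) inductively to its two halves and use $4\sqrt2\le4+2$.

For $I\in\mathcal I$, the interval $I'=I\cap[t,\sigma-1]$ is the disjoint union of its maximal windows, with at most two of each level. The square roots of their lengths sum to at most $2(1-2^{-1/2})^{-1}\sqrt{|I'|}\le7\sqrt{|I'|}$. Put
$$
\Sigma=\sum_{I\in\mathcal I}\sqrt{|I\cap[t,\sigma]|}.
$$
On $\mathcal E$, use (A.8), (A.9) and $x_\sigma\le1$. On $\mathcal E^c$, use $x([t,\sigma])\le K$. This gives
$$
X:=\mathbb Ex([t,\sigma])\le2+28b\,\mathbb E\Sigma+4bq\sqrt n. \tag{A.10}
$$

**Step 4: Total regret of the block.** The event $\{k\le\sigma\}$ and the policy $\pi_k^0$ are determined before $Z_k$ is drawn. The expected regret of all episodes that use the incumbent's policy is therefore at most $(q+1)X$.

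Let $D_W$ be the set of episodes in which an auditor for $W$ is active; it is empty if $W$ is not audited. Membership in $D_W$ is predictable, so the increments of $U_W$ over $D_W$ have total mean zero. By the dismissal rule, the increments of $C_W$ over $D_W$ sum to at least $-2b\sqrt{|W|}-1$. Thus (A.6) gives
$$
\mathbb Ex^W(D_W)\le\mathbb Ex(W\cap[t,\sigma])+3b\,p_W\sqrt{|W|}.
$$
Since $\sum_Wp_W\sqrt{|W|}\le\sqrt n$, the auditors contribute at most $qX+3b\sqrt n$. By (A.10) and $b\ge8$, the expected regret of the block is at most
$$
(2q+1)X+3b\sqrt n\le84qb\,\mathbb E\Sigma+16q^2b\sqrt n. \tag{A.11}
$$

**Step 5: Summing over blocks.** Let $N\le K$ be the number of blocks. At most $L_c$ blocks contain the last episode of a member of $\mathcal I$. Every other block either ends with a false alarm or has its full length $n_i\ge2K/N$.

At most $N/2$ blocks have full length. By (A.7), the expected number of false alarms is at most $\mathbb EN/4$. Hence $\mathbb EN\le L_c+\frac34\mathbb EN$, which gives $\mathbb EN\le4L_c$.

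The blocks and the members of $\mathcal I$ have at most $N+L_c$ nonempty intersections, of total length $K$. Also $n_i\le3K/i$. Writing $\Sigma_i$ for the value of $\Sigma$ in block $i$, the Cauchy–Schwarz and Jensen inequalities give
$$
\mathbb E\sum_{i\le N}\Sigma_i\le\sqrt{5L_cK},\qquad \mathbb E\sum_{i\le N}\sqrt{n_i}\le2\sqrt{12L_cK}.
$$
Summing (A.11) yields $\mathrm{Reg}\le(84\sqrt5+32\sqrt{12})\,q^2b\sqrt{L_cK}\le300q^2b\sqrt{L_cK}$. ∎

### A.4 Proof of Theorem 4.3

We use a standard partition argument (see e.g., Chen et al., 2019).

**Lemma A.1.** *Let $f_1,\dots,f_K$ lie in a normed space, with $\sum_{k<K}\|f_{k+1}-f_k\|\le\Delta$, and let $a>0$. Then $[K]$ can be divided into at most $1+(2K\Delta^2/a^2)^{1/3}$ intervals $I$ satisfying $\max_{k\in I}\|f_k-f_{\min I}\|\le a/\sqrt{|I|}$.*

*Proof.* Extend each interval until the next episode would violate the condition. Every interval $I$ except the last then has $\sum_{k\in I}\|f_{k+1}-f_k\|>a/\sqrt{2|I|}$. If there are $n$ such intervals, convexity of $x^{-1/2}$ gives $\Delta\ge an^{3/2}/\sqrt{2K}$. ∎

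By Theorem 4.1, an interval $I$ is $c$-quiet whenever $\max_{k\in I}\|g_k-g_{\min I}\|\le B\sqrt{d/|I|}$. The intervals on which $g_k$ is constant satisfy this condition. So do those given by Lemma A.1 with $a=B\sqrt d$. Therefore
$$
L_c\le\min\Big\{L,\ 1+\big(2K\Delta^2/(B^2d)\big)^{1/3}\Big\}.
$$
Substituting into Theorem 4.2 completes the proof. ∎

### A.5 Proof of Theorem 4.4

Let $p=d-1$ and $\mathcal A=\{-1,1\}^p$, with one state per layer. Let $\mathcal F$ consist of the functions that are affine in $a$ on the first layer and zero elsewhere.

Put $n=\lfloor K/L_0\rfloor\ge d^2$ and $\delta=p/(8\sqrt n)\le1/8$. On each of $L_0$ consecutive segments of length $n$, draw an independent uniform $\omega\in\{-1,1\}^p$. Keep the last draw for any remaining episodes. The first reward is Bernoulli with mean $1/2+\delta\omega^\top a/p$, and later rewards are zero. The gap on the first layer is $\delta(1-\omega^\top a/p)\in[0,2\delta]$. Thus A1–A3 hold for every draw, with $L\le L_0$ and
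$$
\Delta\le2\delta L_0\le dL_0^{3/2}/\sqrt K. \tag{A.12}
$$

Condition on the history before a segment. Flipping one coordinate of $\omega$ changes the law of the segment by a Kullback–Leibler divergence of at most $n(16/3)(2\delta/p)^2=1/3$. By Pinsker's inequality, the total variation distance is at most $1/2$. Averaged over $\omega$, each coordinate of each first-step action is therefore wrong with probability at least $1/4$.

A wrong coordinate costs $2\delta/p$. Using $n\ge K/(2L_0)$ and $p\ge d/2$, the average regret is at least $L_0n\delta/2\ge d\sqrt{L_0K}/46$. This proves part 1.

For part 2, take $L_0=\lfloor(K\Delta_0^2/d^2)^{1/3}\rfloor$. It lies in $[1,K/d^2]$ and is at least half the quantity being rounded. By (A.12), $\Delta\le\Delta_0$, and the bound follows from part 1. ∎

### A.6 Proof of Theorem 4.5

We follow the analysis of Jin et al. (2018), which uses the model only through the Bellman equation for $Q^*$. Dong et al. (2019) exploit the same fact for aggregated states.

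**Step 1: The base learner.** Given a budget $m$, set
$$
\alpha_t=\frac{H+1}{H+t},\qquad \beta=2\sqrt{H\log(2SAm^2)},\qquad \epsilon_i=\sqrt{SA/i}.
$$
Initialize $Q=V=1$, with $V=0$ at the terminal state. In its $i$th episode, the learner acts greedily with respect to $Q$. It then processes the transitions $(s,a,r,s')$ in chronological order. If a transition is the $t$th visit to $(s,a)$, it sets
$$
Q(s,a)\leftarrow(1-\alpha_t)Q(s,a)+\alpha_t\{r+V(s')+\beta/\sqrt t+2\epsilon_i\},\qquad V(s)\leftarrow\min\{1,\max_{a'}Q(s,a')\}.
$$
The weights $\alpha_t^l=\alpha_l\prod_{j=l+1}^t(1-\alpha_j)$ sum to one over $1\le l\le t$. Lemma 4.1 of Jin et al. (2018) states that
$$
\frac1{\sqrt t}\le\sum_{l\le t}\frac{\alpha_t^l}{\sqrt l}\le\frac2{\sqrt t},\qquad \sum_{l\le t}(\alpha_t^l)^2\le\frac{2H}t,\qquad \sum_{t\ge l}\alpha_t^l=1+\frac1H. \tag{A.13}
$$

**Step 2: Quiet intervals.** Let $Q^\circ,V^\circ,g^\circ$ be the optimal value functions and the gap function of the first episode of an interval $I$. Suppose $\|Q_k^*-Q^\circ\|_\infty\le\sqrt{SA/|I|}$ on $I$. We claim that $I$ is $c$-quiet for
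$$
c=63H\sqrt{SA\log(8SAK^2)}.
$$
Run the learner on $J\subseteq I$ with $|J|\le m\le2K$. We may assume $m\ge SA$, since otherwise the trivial regret bound $m$ suffices.

The learner's $i$th episode has $i\le|I|$, so its optimal Q-function is within $\epsilon_i$ of $Q^\circ$. Hence $r+V^\circ(s')-Q^\circ(s,a)$ has conditional mean at most $2\epsilon_i$ in absolute value. It also lies in an interval of length two. Center these variables, and weight the first $t$ visits to $(s,a)$ by $\alpha_t^l$. By the Azuma–Hoeffding inequality and (A.13), with probability at least $1-1/m$, the weighted sum is at most $\beta/\sqrt t$ in absolute value for all $(s,a)$ and all $t\le m$. We work on this event.

Let $Q^i,V^i$ be the tables at the start of episode $i$, and put $\delta_h^i=(V^i-V^\circ)(s_h^i)$, with $\delta_{H+1}^i=0$. Suppose $(s,a)$ in layer $h$ was previously visited in episodes $i_1,\dots,i_t$, with $t\ge1$. Unrolling the update gives
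$$
\sum_l\alpha_t^l\delta_{h+1}^{i_l}\le(Q^i-Q^\circ)(s,a)\le\sum_l\alpha_t^l(\delta_{h+1}^{i_l}+4\epsilon_{i_l})+\frac{3\beta}{\sqrt t}.
$$
For an unvisited pair, $0\le Q^i-Q^\circ\le1$. Induction on $i$ now gives $Q^i\ge Q^\circ$ and $\delta_h^i\ge0$.

Greediness implies $g^\circ(s_h^i,a_h^i)+\delta_h^i\le(Q^i-Q^\circ)(s_h^i,a_h^i)$. Summing over $i$ and using (A.13),
$$
\sum_i\{g^\circ(s_h^i,a_h^i)+\delta_h^i\}\le|\mathcal S_h|A+\Big(1+\frac1H\Big)\sum_i(\delta_{h+1}^i+4\epsilon_i)+6\beta\sqrt{|\mathcal S_h|Am}.
$$
Multiply by $(1+1/H)^{h-1}$ and sum over $h$. The terms in $\delta$ telescope, and $\sum_i\epsilon_i\le2\sqrt{SAm}$. Hence
$$
\sum_{i,h}g^\circ(s_h^i,a_h^i)\le e\big(SA+8H\sqrt{SAm}+6\beta\sqrt{HSAm}\big).
$$
Replacing $g^\circ$ by the true gap functions adds at most $\sum_i2H\epsilon_i\le4H\sqrt{SAm}$. The failure event adds at most $H$ in expectation. By (2.1), the expected sum of the true gaps equals the regret, which is therefore at most $c\sqrt m$.

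**Step 3: Conclusion.** By Step 2 and Lemma A.1 with $a=\sqrt{SA}$,
$$
L_c\le\min\big\{L_Q,\ 1+(2K\Delta_Q^2/(SA))^{1/3}\big\}.
$$
Theorem 4.2 gives the regret bound. At most $q+1$ copies of the tables are active at once, so the running time is polynomial. ∎

### A.7 Proof of Corollary 4.6

Take the decision set to be $\Pi$. Let $\mathsf{Base}_m$ be Exp4 (Auer et al., 2002), in the version that samples a policy from its weights without forced exploration. When tuned for $m$ rounds, its expected regret against any fixed policy over at most $m$ rounds is at most $\sqrt{2mA\log|\Pi|}$ (Lattimore and Szepesvári, 2020, Theorem 18.1).

On any subset of an interval with a common best policy, regret against that policy equals dynamic regret. Such an interval is thus $c$-quiet with $c=\sqrt{2A\log|\Pi|}$. Hence $L_c\le L_\Pi$, and Theorem 4.2 applies. ∎
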